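# On the Cost of Dropping Edges with Global Self-attention in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Self-attention (GSA) is added to Graph Convolutional Networks (GCNs) in the hope that it can cancel unwanted edges and follow long-range dependencies. We determine, up to logarithmic factors, how large the network must be for this to work. The answer is the degeneracy $\alpha$ of the graph.

With $O(\alpha\log n)$ convolution channels in total, a GCN can recover every edge, and one global head then reproduces any dot-product local attention layer. Conversely, $\tilde\Omega(\alpha)$ channels are needed merely to drop the edges between differently labeled vertices. The same bound holds for max aggregation, directed reachability and bipartite perfect matching. These bounds are unconditional, and they allow any depth, random features and an arbitrary function in place of attention. They hold for $\alpha\le\sqrt n$ on unweighted graphs, and up to $\alpha=\Theta(n)$ with edge weights in $[1,2]$. If the convolution is replaced by a general nonlinear aggregator, global attention does help: it lowers the cost of edge dropping from $\tilde\Theta(n)$ to $\tilde\Theta(\sqrt n)$.

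## 1 Introduction

A graph convolution [2] sees the edges, but cannot choose among them by comparing their endpoints. A global attention head compares every pair of vertices, but does not see the edges. Wang and Deng [1] combined the two in the GSA-GCN, and the same pairing now appears in graph transformers such as GraphGPS [3].

They argued that the combination captures long-range dependencies and can imitate DropEdge [4]. For a simplified model, they gave a Ramsey argument that attention to $r$ vertices can cancel one neighbor at an $\Omega(r^{3/2}4^{-r})$ fraction of the vertices. The question behind that argument is whether global attention and convolution together can select edges, as local attention [5] does.

We answer this question. Our measure of size is the total number $q$ of channels passed through the convolution, that is, depth times width. We study four tasks:

- **Drop:** delete the edges between different labels, and report at each vertex whether an edge survives.
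- **Max:** report at each vertex the largest label among its neighbors.
- **Reach:** decide directed $s$–$t$ reachability.
- **Match:** decide whether a bipartite graph has a perfect matching.

Our main conclusion is that each task needs about as many channels as reconstructing the entire graph, whatever global mechanism is used. This holds even though one local attention layer of constant dimension performs the edge selection in Drop. For Reach on weighted graphs, it means that breadth-first search by a plain GCN, with one channel in each of $n$ layers, is essentially optimal.

| Networks | Graphs | Tasks | Cost |
|---|---|---|---|
| Convolution, any global step | weights in $[1,2]$, $\alpha\le n/4$ | all four | $\tilde\Theta(\alpha)$ |
| Convolution, any global step | unweighted, $\alpha\le\sqrt n$ | all four | $\tilde\Theta(\alpha)$ |
| Convolution, deterministic and equivariant, as in [1] | unweighted, $\alpha\le n/4$ | all four | $\tilde\Omega(\alpha)$ |
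| Any aggregator, no global step | unweighted | Drop | $\tilde\Theta(n)$ |
| Any aggregator, global attention | unweighted | Drop | $\tilde\Theta(\sqrt n)$ |

*Table 1: Results at precision $O(\log n)$. Tildes hide powers of $\log n$.*

One case is not settled. For dense unweighted graphs and convolutional networks with vertex identifiers or random features, we prove $\tilde\Omega(\sqrt n)$, against an upper bound of $O(n)$.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 analyzes edge dropping, Section 5 treats the remaining tasks, and Section 6 concludes.

## 2 Related Work

The depth–width bounds of Loukas [6] rely on information moving only along edges, so they do not apply once global attention is present. For transformers, Sanford et al. [7] give conditional logarithmic depth bounds. Yehudai et al. [8] prove an unconditional near-linear bound for detecting 2-cycles, by reduction from set disjointness on $n^2$ bits. Such two-party reductions give only polylogarithmic bounds here, because all four of our tasks can be solved with $\tilde O(n)$ bits of communication when the edges are split between two players (for Match, see [9]). For networks without global attention, sum and max aggregation are compared in [10], and messages that depend on the receiver are studied in [11].

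A GSA-GCN reads its graph only through matrix–vector products, which is the query model of Sun et al. [12]. In that model, undirected connectivity takes $O(\log^4 n)$ queries [13]. For Reach and Match, the published streaming lower bounds that we know of are at most logarithmic in the number of passes [14, 15]. Reach has a semi-streaming algorithm with $n^{1/3+o(1)}$ passes [16], so our larger bounds must use more than the amount of memory.

The closest lower bound is that of Amsel et al. [17], for recovering prescribed entries of a real matrix from adaptive products. Theorem 4.1(b) is a graph version of that phenomenon. Section 5 needs a further idea, since noise may be placed only on edges that cannot affect the answer.

Several of our tools are borrowed:

- Gaussian conditioning under adaptive queries is standard; see [18]. Lemma 5.2 adapts the determinant bound for online leverage scores [19].
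- The proof of Theorem 4.3(b) is a form of entropy sampling [20]. Lemma 5.4 is due to Jayram, Kumar and Sivakumar [21].
- The construction in Theorem 4.1(a) uses peeling [22], reconstruction from power sums [23], Bloom filters [24] and sparse averaging by attention [25].

## 3 Modeling Global Self-attention on GCNs

### 3.1 Graph Convolution with Global Attention

Let $A$ be the adjacency matrix of a graph on $[n]$. The graph is *unweighted* if $A$ is a 0/1 matrix, and *weighted* if its nonzero entries lie in $[1,2]$. It has *degeneracy* at most $\alpha$ if every subgraph has a vertex with at most $\alpha$ neighbors, ignoring directions. Any vertex set $R$ then spans at most $\alpha|R|$ edges. Throughout, $n$ is even, $4\le\alpha\le n/4$, and each input feature $x_i$ has $O(\log n)$ bits.

The layer of [1] is

$$H^{(l+1)}=\sigma\big((\tilde AH^{(l)}+\gamma O^{(l)})W^{(l)}\big),\qquad \tilde A=D^{-1/2}(A+I)D^{-1/2},\tag{1}$$

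where $D$ is the degree matrix of $A+I$ and $O^{(l)}$ is the output of a softmax head over all vertices.

### 3.2 Networks with a Global Step

**Definition 3.1.** A *global network* alternates two steps. A *global step* chooses one message per vertex. It may be any measurable function of all features, a random seed, and everything that any vertex has received so far. In a *local step*, each vertex receives an aggregate of its neighbors' messages. A last global step produces the outputs. We consider two kinds of local step.

- In a *convolutional* network, the messages of layer $l$ form a matrix $M\in\mathbb R^{n\times w_l}$, and the vertices receive $AM$ exactly. On a directed graph they also receive $A^TM$. The network has $q=\sum_l w_l$ *channels*. It has *precision* $p$ if all message entries are integers of absolute value at most $2^p$.
- In an *isotropic* network, defined on unweighted graphs, each vertex receives a function $g_l$ of the multiset of its neighbors' messages. The function is arbitrary, but depends only on the layer and the seed. Messages and aggregates have fixed lengths in each layer, and the *bandwidth* $B$ is the total number of bits that a vertex sends and receives.

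**Remark 3.2.** A GSA-GCN of depth $L$ and width $w$ is convolutional with $q\le Lw+1$. One channel yields the degrees, and the later messages are the rows of $D^{-1/2}H^{(l)}$. It has precision $p$ if these are stored as $p$-bit fixed-point numbers. (For floating point, $p$ must include the exponent range.) Extra heads, virtual nodes, normalization and skip connections are all absorbed by the global step. The network (1) is also deterministic and *equivariant*: permuting the input vertices permutes the messages in the same way.

For upper bounds we use *attention networks*, whose global steps consist only of softmax heads and vertex-wise maps. As in [7, 8], vertex-wise maps are arbitrary and may read the vertex index; ours may also read the seed. A *local network* has vertex-wise maps only.

### 3.3 Edge Dropping and Local Attention

With $N[i]$ the closed neighborhood of $i$, a *local attention layer* is

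$$y_i=\frac{\sum_{j\in N[i]}e^{s_{ij}}v(x_j)}{\sum_{j\in N[i]}e^{s_{ij}}},\qquad s_{ij}=\langle Q(x_i),K(x_j)\rangle.\tag{2}$$

Here $Q$ and $K$ take values in $\mathbb R^d$, $|s_{ij}|\le n^{O(1)}$, and $v\in[0,1]$. A network *computes* (2) if, on every input, all outputs are within $1/n$ of $y_i$ with probability $1-O(1/n)$.

For lower bounds we ask less. A network *solves* a task if, on every input, each output is correct with probability at least $2/3$. Labels are positive integers, and the maximum of the empty set is $0$. Small instances are padded with isolated vertices, or with isolated edges for Match.

Our instances of Drop are bipartite, with sides called *rows* and *columns*, and only the outputs at rows matter. On them Drop is a case of (2) with $d=2$. For labels $\ell_i$, take $s_{ij}=(2\ell_i\ell_j-\ell_j^2)\ln(10n)$, and let $v$ indicate the columns. Then $y_i\ge1/2$ if an edge at row $i$ survives, and $y_i\le1/10$ otherwise. Our lower bounds for Drop therefore apply to approximating (2) within $1/8$.

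## 4 Theoretical Analysis for Edge Dropping

### 4.1 Linear Convolution

**Theorem 4.1.** *Consider weighted graphs of degeneracy at most $\alpha$.*

*(a) Every local attention layer is computed by a convolutional attention network with $O(\log n)$ layers, $O(\alpha\log n)$ channels, precision $O(\log n)$, and one head of dimension $d+O(\alpha\log n)$.*

*(b) Every convolutional network that solves Drop has $q=\Omega(\alpha/\log\alpha)$, even with arbitrary real messages.*

The lower bound rests on the following lemma. It says that a change is invisible when a small amount of noise could explain its effect on the measurements.

**Lemma 4.2.** *Let $G$ be a standard Gaussian on a subspace $\mathcal N\subseteq\mathbb R^{m\times m}$. Fix matrices $W_0,E$ and a number $\sigma>0$, and let $W=W_0+\sigma G$. A deterministic algorithm adaptively takes finitely many measurements $\langle\Phi_t,\cdot\rangle$ of its input, and then accepts or rejects. Define*

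$$\kappa=\min\{\|N\|_F^2:\ N\in\mathcal N,\ \langle\Phi_t,N\rangle=\langle\Phi_t,E\rangle\text{ for all }t\},$$

*with $\min\emptyset=\infty$. Then*

$$\Pr[\text{accept }W]-\Pr[\text{accept }W+E]\le\Pr\nolimits_W[\kappa>\sigma^2/25]+1/10.$$

*Proof.* Let $\kappa_t$ be the same minimum for the first $t$ measurements. It is nondecreasing in $t$, and it is known before the $t$-th answer arrives. Stop the algorithm just before a measurement with $\kappa_t>\sigma^2/25$.

Subtracting earlier measurements and rescaling changes the transcript invertibly. We may therefore assume that the projections of the $\Phi_t$ on $\mathcal N$ are orthogonal, each of norm $0$ or $1$. Given the past, $\langle\Phi_t,W-W_0\rangle$ is then either $0$ or a centered Gaussian of variance $\sigma^2$. On input $W+E$ the answer is shifted by $m_t=\langle\Phi_t,E\rangle$.

Let $N$ attain the minimum for the measurements made before stopping. Then $m_t=\langle\Phi_t,N\rangle$. Hence $m_t=0$ whenever the projection is zero, and Bessel's inequality gives $\sum_t m_t^2\le\sigma^2/25$. By the chain rule, the two stopped transcripts have relative entropy at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Apply this to the event that the algorithm accepts without being stopped. ∎

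We apply the lemma to graphs with $m$ rows, $m$ columns and biadjacency matrix $W$. Let $U,V\in\mathbb R^{m\times q}$ collect the messages of the rows and the columns, and write $u_i,v_j$ for the rows of these matrices. The network observes $WV$ and $W^TU$.

Suppose that $v_h=\sum_j a_jv_j$ and $u_h=\sum_i b_iu_i$, with $a_h=b_h=0$. Put $E_h=e_he_h^T$ and

$$N=E_h-(e_h-b)(e_h-a)^T=e_ha^T+be_h^T-ba^T.\tag{3}$$

Then $NV=E_hV$, $N^TU=E_hU$ and $N_{hh}=0$. The three terms have disjoint supports, so

$$\|N\|_F^2=|a|^2+|b|^2+|a|^2|b|^2.\tag{4}$$

**Proof of Theorem 4.1.**

*(a) Recovering the edges.* Let $k=8\alpha$. Read the pair $(j,x_j)$ as a positive integer $z$, called its name, below a prime $P=n^{O(1)}$. All vertices start active. An active vertex sends $(1,z,\dots,z^{2k-1})\bmod P$, and an inactive vertex sends $0$. The vectors of any $2k$ distinct names are linearly independent modulo $P$, and hence over $\mathbb R$. A real combination of at most $k$ of them therefore determines the names involved.

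The first coordinate received is the total weight of the edges to active neighbors. When it is at most $k$, an active vertex $i$ has at most $k$ such neighbors. It decodes their set $O_i$, records the current layer $t_i$, and becomes inactive. In the next layer it also decodes $O_i^+=\{j\in O_i:t_j>t_i\}$.

The weighted degrees within an active set $R$ sum to at most $4\alpha|R|$, so fewer than half of its vertices stay active. This phase ends after $O(\log n)$ layers.

*The head.* Draw $\lceil4\log_2n\rceil$ random functions $f:[n]\to[2k+2]$. Let $c_i$ concatenate the one-hot encodings of the values $f(i)$. Let $\bar c_j$ concatenate the indicators of the complements of the sets $f(O_j^+\cup\{j\})$. Then $\langle c_i,\bar c_j\rangle=0$ if $i\in O_j^+\cup\{j\}$. With probability at least $1-n^{-2}$, it is at least $1$ for all other pairs.

Vertex $i$ can compute $Z_i=\sum_{j\in O_i\cup\{i\}}e^{s_{ij}}$ and the corresponding weighted mean $\bar v_i$ of the values. Use the scores

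$$s_{ij}+(\ln Z_i-s_{ii})\,\mathbf 1[t_i=t_j]-\Lambda\langle c_i,\bar c_j\rangle,$$

which are inner products in the stated dimension. The value of $j$ is $v(x_j)$ followed by the one-hot encoding of $t_j$.

For a large enough $\Lambda=n^{O(1)}$, the penalized vertices have total attention weight at most $n^{-2}$. The others are $i$ and its neighbors with $t_j<t_i$. Up to this error, their weights are $\beta=Z_i/Z$ and $e^{s_{ij}}/Z$, where $Z$ is the denominator of (2). Vertex $i$ reads $\beta$ from the coordinate for $t_i$. Adding $\beta(\bar v_i-v(x_i))$ to the first coordinate gives $y_i$ within $1/n$.

*(b)* Let $m=\alpha$, and give row $i$ and column $i$ the label $i$. Let the entries of $W$ be independent Gaussians with mean $3/2$ and variance

$$\sigma^2=\frac1{8\ln(200m^2)}.\tag{5}$$

All entries lie in $[1,2]$ with probability at least $0.99$. Extend the network arbitrarily to other inputs.

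Fix $h$, and accept when row $h$ reports a surviving edge. Then $W$ is accepted with probability at least $0.66$, and $W-W_{hh}E_h$ with probability at most $0.34$. Condition on the seed and on $W_{hh}$, and apply Lemma 4.2 with $\mathcal N=\{N:N_{hh}=0\}$. Averaging gives $\Pr_W[\kappa>\sigma^2/25]\ge0.22$.

Let $\Pi$ be the orthogonal projector on the column space of $V$, and put $\tau_h=\Pi_{hh}$. Define $\tau'_h$ likewise from $U$. If $\tau_h<1$, the vector

$$a=e_h-\frac{(I-\Pi)e_h}{1-\tau_h}$$

satisfies $a_h=0$, $v_h=\sum_j a_jv_j$ and $|a|^2=\tau_h/(1-\tau_h)$.

Let $\epsilon=\sigma^2/300$, and call $h$ exceptional if $\max(\tau_h,\tau_h')>\epsilon/2$. Both projectors have trace at most $q$, so at most $4q/\epsilon$ indices are exceptional. If $h$ is not exceptional and $W_{hh}\in[1,2]$, then (3) and (4) give $\kappa\le12\epsilon=\sigma^2/25$. Thus each $h$ is exceptional with probability at least $0.21$. The law of $W$ does not depend on $h$, so summing gives $0.21m\le4q/\epsilon$. ∎

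**Remark.** The lists $O_i$ contain every edge. An unrestricted output step therefore solves all four tasks with $O(\alpha\log n)$ channels. On a directed graph, one peels with $A+A^T$ and $k=16\alpha$, and decodes the two directions separately.

### 4.2 Nonlinear Aggregation

An isotropic aggregator is not told which vertex it serves. It can, however, identify that vertex from its neighborhood, and global attention can supply the table needed to do so.

**Theorem 4.3.** *Consider unweighted graphs.*

*(a) Every local attention layer is computed by an isotropic attention network with three layers, bandwidth $O(\sqrt n\log^2n)$, and two heads of dimension $d+O(\sqrt n\log n)$.*

*(b) Suppose an isotropic global network solves Drop on graphs of degeneracy at most $\alpha$. It may be given positional encodings of $b$ bits per vertex, computed arbitrarily from the graph but not from the labels. Then $B+b=\Omega(\min(\alpha,\sqrt n))$.*

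*(c) An isotropic local network that solves Drop on all graphs has $B=\Omega(n)$.*

*Proof.* *(a)* Let $r=\lceil\sqrt n\rceil$. In the first layer, every vertex sends its name. Vertex $i$ receives a random hash $\phi_i\in[n^4]$ of its open neighborhood, and also the full list of names if its degree is at most $3r\ln n$. Vertices that receive the list are finished. With probability at least $1-n^{-2}$, different neighborhoods have different hashes.

Divide the vertices into at most $r$ blocks of size at most $r$. In the first head, each vertex chooses a random block and attends uniformly to it, using one-hot queries and keys. The value of vertex $u$ holds the bits of its record $(u,x_u,\phi_u)$, in a slot reserved for its position in its block. After rounding, every vertex knows the records of its chosen block. The neighbors of an unfinished vertex miss a given block with probability at most $n^{-3}$. With probability at least $1-1/n$, this never happens.

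In the second layer, every vertex sends its name and these records. The aggregator at an unfinished vertex now sees all $n$ records and the neighborhood. From the hashes it finds the class $C$ of vertices having that neighborhood.

- If $|C|\le r$, it returns $(u,y_u)$ for every $u\in C$, to $O(\log n)$ bits.
- Otherwise it returns the rank of its hash among the hashes that occur more than $r$ times. There are fewer than $r$ of these.

In the third layer, each vertex $i$ that received a rank $\rho_i$ sends it. Every vertex $j$ receives the indicator $z_j\in\{0,1\}^r$ of the ranks sent by its neighbors. Members of a class have equal neighborhoods, so $z_j(\rho_i)=1$ exactly when $j$ is adjacent to $i$. The second head uses the scores

$$s_{ij}-\Lambda(i-j)^2(1-z_j(\rho_i)),$$

which have dimension $d+3r$. The penalty vanishes exactly on $N[i]$, so this head computes the remaining outputs.

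*(b)* Use $m=\min(\alpha,\lfloor\sqrt n\rfloor)$ columns and $k=n-m$ rows, with a uniformly random biadjacency matrix $X$. Column $j$ has label $j$, and row $i$ has an independent uniform label $c_i\in[m]$. The correct outputs are $X_c=(X_{i,c_i})_i$. For some fixed seed, at least $0.6k$ of them are found with probability at least $1/6$.

Let $\delta=0.005$. We may assume that $m\ge\delta^{-2}$ and $n(B+b)\le\delta^2km$, since otherwise the bound holds.

Let $Z$ consist of the $mB$ bits that the columns send and receive. For each possible value $z$, let $Y_z(X)$ consist of the positional encodings and what the rows would receive if the columns sent the messages in $z$. It has at most $n(B+b)$ bits and does not depend on $c$. The output is a function $F(z,Y_z,c)$, evaluated at $z=Z$.

Fix $z$, and let $X'$ be a conditionally independent copy of $X$ given $Y_z$. Apply Hoeffding's inequality and sum over the values of $Y_z$. The two matrices agree in more than $(1/2+\delta)km$ entries with probability at most

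$$2^{n(B+b)}e^{-2\delta^2km}\le2^{-k}.$$

Given $X$ and $X'$, the probability that $X_c=X'_c$ is the product of the agreement fractions of the rows. The AM–GM inequality gives $\Pr[X_c=X'_c]\le2\cdot0.505^k$.

A Hamming ball of radius $0.4k$ has at most $1.9602^k$ points. By Cauchy–Schwarz, $X_c$ lies in that ball around $F(z,Y_z,c)$ with probability at most

$$\sqrt{1.9602^k\cdot2\cdot0.505^k}\le2\cdot0.995^k.$$

A union bound over $z$ gives $1/6\le2^{mB+1}\,0.995^k$. Hence $B=\Omega(k/m)=\Omega(m)$.

*(c)* Take $K_{n/2,n/2}$. Row $i$ has label $2i$, and column $j$ has label $2j+\xi_j$, for uniform bits $\xi_j$. All rows receive the same string of at most $B$ bits. With the seed, that string predicts each $\xi_i$ with probability at least $2/3$. Fano's inequality gives $B=\Omega(n)$. ∎

Part (c) is matched, up to a logarithm, by returning the full list of neighbors.

## 5 Theoretical Analysis for Max Aggregation and Long-range Tasks

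In Theorem 4.1(b), an edge was hidden by noise on all other edges. For Max, Reach and Match this would make the answer trivial. We instead place noise only below the diagonal, where it cannot affect the answer. Such noise hides the diagonal only at bounded precision.

**Theorem 5.1.** *Suppose a convolutional network with $q$ channels and precision $p$ solves Drop, Max, Reach or Match on graphs of degeneracy at most $\alpha$.*

*(a) If the graphs are weighted, then $q(p+\log\alpha)=\Omega(\alpha/\log\alpha)$.*

*(b) If they are unweighted and the network is deterministic and equivariant, then $q(p+\log\alpha)=\Omega(\alpha)$.*

*(c) If they are unweighted, then $q(p+\log n)=\Omega(\min(\alpha,\sqrt n))$.*

**Remark.** The dependence on $p$ is necessary. To solve Max, sort the vertices by label and let one channel carry $1,4,4^2,\dots$ on each block of about $p/2$ consecutive vertices. The size of the aggregate identifies the last neighbor in the block, so $O(\lceil n/p\rceil)$ channels suffice.

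Parts (a) and (b) use a lower triangular biadjacency matrix $W$, in which row $r_i$ and column $c_i$ have label $i$. For Reach, direct the edges from rows to columns, add unit arcs $c_i\to r_{i+1}$, and ask whether $r_1$ reaches $c_m$. Every task distinguishes a full diagonal from $W_{hh}=0$:

| | Full diagonal | $W_{hh}=0$ |
|---|---|---|
| Drop at $r_h$ | an edge survives | none survives |
| Max at $r_h$ | $h$ | less than $h$ |
| Reach | yes | no arc leaves $\{r_1,\dots,r_h,c_1,\dots,c_{h-1}\}$ |
| Match | yes | $r_1,\dots,r_h$ have fewer than $h$ neighbors |

### 5.1 Weighted Graphs

**Lemma 5.2.** *Let $V\in\mathbb Z^{m\times q}$ have entries of absolute value at most $2^p$, and let*

$$\lambda_h=\min\Big\{|a|^2:v_h=\sum_{j<h}a_jv_j\Big\}.$$

*The set $J=\{h:\lambda_h=\infty\}$ has at most $q$ elements, and $\prod_{h\notin J}(1+\lambda_h)\le(m4^p)^q$.*

*Proof.* Delete dependent columns of $V$, which preserves all linear relations among its rows. The rows indexed by $J$ now form an invertible integer matrix $V_J$. Replace $V$ by $\tilde V=VV_J^{-1}$, which also preserves the relations. The rows in $J$ become the standard basis vectors, in order. The first $h$ rows are supported on the first $|J\cap[h]|$ coordinates.

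Let $\Sigma_h=\sum_{j\le h}\tilde v_j\tilde v_j^T$, restricted to these coordinates, where an empty determinant is $1$. If $h\in J$, then $\det\Sigma_h=\det\Sigma_{h-1}$. Otherwise $\lambda_h=\tilde v_h^T\Sigma_{h-1}^{-1}\tilde v_h$ by the least-norm formula, and so $\det\Sigma_h=(1+\lambda_h)\det\Sigma_{h-1}$.

The product therefore equals $\det(V^TV)/\det(V_J)^2$. The denominator is at least $1$, and Hadamard's inequality bounds the numerator. ∎

**Proof of Theorem 5.1(a).** Let $m=\alpha$. Give $W$ a unit diagonal and, below it, independent Gaussians with mean $3/2$ and variance (5). Apply Lemma 4.2 with $E=-E_h$, taking for $\mathcal N$ the strictly lower triangular matrices. As in Theorem 4.1(b), $\Pr_W[\kappa>\sigma^2/25]\ge0.22$ for every $h$.

Let $\epsilon=\sigma^2/75$. Apply Lemma 5.2 to $V$, and to $U$ with its rows reversed. For all but

$$2q+\frac{2q\ln(m4^p)}{\ln(1+\epsilon)}\tag{6}$$

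indices $h$, we can choose $a$ and $b$ in (3) with $|a|^2,|b|^2\le\epsilon$, where $a$ is supported on indices less than $h$ and $b$ on indices greater than $h$. The matrix $N$ is then strictly lower triangular, and (4) gives $\kappa\le3\epsilon=\sigma^2/25$. Summing the probabilities over $h$ shows that (6) is at least $0.22m$. ∎

### 5.2 Unweighted Graphs and Equivariant Networks

**Proof of Theorem 5.1(b).** Let $m=\lfloor\alpha/2\rfloor$. Represent a matrix $W\in\{0,1,2\}^{m\times m}$ by a simple graph in which each row and each column is a pair of twins with equal features. Entries $0$, $1$ and $2$ stand for no edges, two parallel edges and all four edges between the two pairs. For Reach, double the added arcs in parallel, and attach a new source to both copies of $r_1$ and a new target to both copies of $c_m$. The distinctions in the table above still hold.

Exchanging all twins is an automorphism. Twins therefore send equal messages, and the convolution acts through $W$ and $W^T$. Run the network on the all-ones lower triangular matrix $W_0$, and let $U,V$ be its messages.

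Suppose $t$ of the rows $v_h$ are not combinations of earlier rows with coefficients in $\{0,\pm1\}$. Their subset sums are distinct, so $2^t\le(2m2^p+1)^q$. The same holds for $U$ in reverse order.

If $2q\log_2(2m2^p+1)<m$, some index $h$ avoids both exceptional sets. There are then $x,y\in\{0,\pm1\}^m$ with

$$x_h=y_h=1,\qquad x^TU=0,\qquad y^TV=0,$$

where $x$ is supported on $[h,m]$ and $y$ on $[1,h]$. The matrix $W_0-xy^T$ is lower triangular, has entries in $\{0,1,2\}$, and vanishes at $(h,h)$. By induction over the layers, the network sends and receives the same values on both graphs. It is wrong on one of them. ∎

### 5.3 Unweighted Graphs and Randomized Networks

Choose $m=\Theta(\min(\alpha,\sqrt n))$ with $m+2\le\alpha$ and $2(m^2+m+1)\le n$. Take *chain* vertices $0,\dots,m$ and *middle* vertices $w=(h,t)\in[m]^2$. Given $\xi,\zeta\in\{0,1\}^{m\times m}$, include the following arcs:

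- the arc $h-1\to w$ if $\xi_w=1$, and each arc $j\to w$ with $j\ge h$ independently with probability $1/2$;
- the arc $w\to h$ if $\zeta_w=1$, and each arc $w\to j$ with $j<h$ independently with probability $1/2$.

A path advances along the chain only through a vertex with $\xi_w=\zeta_w=1$. Hence $0$ reaches $m$ if and only if

$$\bigwedge_h\bigvee_t(\xi_{ht}\wedge\zeta_{ht})=1.\tag{7}$$

Let $\mathcal T$ be the transcript of a network on this graph: its seed and all aggregates. Each aggregate is computed either from the arcs entering middle vertices or from those leaving them. Therefore, given the seed, the probability of any transcript is a function of $\xi$ times a function of $\zeta$. We call this the *product property*.

Put $r=q\ln(2n2^p+1)$, and measure information in nats. We first show that the transcript reveals little, although the queries are adaptive.

**Lemma 5.3.** *For every distribution of $(\xi,\zeta)$, we have $I(\xi,\zeta;\mathcal T)\le16mr$.*

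*Proof.* Fix the seed. Let $Z$ consist of the messages $V$ of the chain vertices and the two aggregates each receives. It takes at most $K=e^{3(m+1)r}$ values. The transcript is equivalent to $Z$ together with the $2m^2$ sums $S_e$ received by the middle vertices.

For a *fixed* matrix $V$ and fixed $\xi,\zeta$, these sums are independent. The law $\mu_{e,\beta}$ of $S_e$ depends on a single input bit $\beta=\beta_e$. Put

$$\bar\mu_e=\tfrac12(\mu_{e,0}+\mu_{e,1}),\qquad \theta_e=\frac{\mu_{e,1}}{\bar\mu_e}-1,\qquad R_V=\prod_e\frac{\mu_{e,\beta_e}(S_e)}{\bar\mu_e(S_e)}.$$

Then $\mathbb E R_V=\prod_e(1+\mathbb E_{\bar\mu_e}\theta_e^2)$. By Pinsker's inequality, $\mathbb E_{\bar\mu_e}\theta_e^2\le2I_e$, where $I_e$ is the information in $S_e$ about a uniform bit $\beta_e$.

For the arcs leaving $(h,t)$, with independent uniform bits $a_j$,

$$I_e=H\Big(\sum_{j\le h}a_jv_j\Big)-H\Big(\sum_{j<h}a_jv_j\Big).$$

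The sum over $h$ telescopes to at most $r$. The entering arcs behave in the same way in reverse order. Thus $\mathbb ER_V\le e^{4mr}$ for every fixed $V$.

Let $\mathcal Q$ choose $Z$ uniformly and then draw the sums from $\prod_e\bar\mu_e$. This law does not depend on $(\xi,\zeta)$. The true probability of a transcript is at most $\prod_e\mu_{e,\beta_e}(S_e)$. With $V^*$ the matrix that the network actually chooses, Jensen's inequality gives

$$D(\mathcal T\,\|\,\mathcal Q)\le\ln K+\mathbb E\ln R_{V^*}\le\ln K+\ln\sum_V\mathbb ER_V\le2\ln K+4mr\le16mr.$$

This holds for every input, so it also bounds the mutual information. ∎

For completeness we include a proof of the matching information bound for (7).

**Lemma 5.4** ([21]). *If the network computes (7) with error at most $1/3$, then $I(\xi,\zeta;\mathcal T)\ge m(m-1)/1152$ for some input distribution.*

*Proof.* For each $h$, choose a uniform position $s_h$ and set both bits at $(h,s_h)$ to $1$. At every other position $w$, a fair coin $d_w$ makes one of $\xi_w,\zeta_w$ uniform and sets the other to $0$. Given $(s,d)$, the free bits are independent. So $I(\xi,\zeta;\mathcal T\mid s,d)$ is at least the sum of the information about each free bit.

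Fix $h$ and two positions $i\ne j$ in block $h$. For $x,y\in\{0,1\}^2$, set $\xi=x$ and $\zeta=y$ at these two positions. Fill the rest of block $h$ using the coins, and sample the other blocks as above. Let $P_{x,y}$ be the joint law of $\mathcal T$ and the remaining entries of $(s,d)$. These laws retain the product property.

Write $\Delta$ for total variation distance. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, taking likelihood ratios with respect to $P_{x,y}$ gives

$$\Delta(P_{x,y},P_{x',y'})\le\Delta(P_{x,y},P_{x',y})+\Delta(P_{x,y},P_{x,y'}).\tag{8}$$

Let $\delta_1,\delta_2$ be the distances from $P_{01,01}$ to $P_{11,01}$ and $P_{01,11}$. Let $\delta_3,\delta_4$ be those from $P_{10,10}$ to $P_{11,10}$ and $P_{10,11}$. By (8) and the triangle inequality, $P_{11,11}$ is within $\delta_1+2\delta_2$ of $P_{01,11}$, and within $2\delta_3+\delta_4$ of $P_{11,10}$. The value of (7) differs on $(11,11)$ and $(01,10)$, so another use of (8) gives

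$$1/3\le\Delta(P_{11,11},P_{01,10})\le2\sum_k\delta_k.$$

Hence $\sum_k\delta_k^2\ge1/144$.

Each $\delta_k$ compares the two values of one free bit, under a choice of $s_h$ and of that bit's coin that has probability $1/(2m)$. Under that choice, the information about the bit is at least $\delta_k^2/2$ by Pinsker's inequality. Summing over $h$ and the pairs $\{i,j\}$ gives

$$I(\xi,\zeta;\mathcal T\mid s,d)\ge m\binom m2\frac1{4m}\cdot\frac1{144}=\frac{m(m-1)}{1152}.$$

Some value of $(s,d)$ gives the required distribution. ∎

**Proof of Theorem 5.1(c).** For Reach, Lemmas 5.3 and 5.4 give $r=\Omega(m)$.

For Match, take a left copy of every vertex except $m$, and a right copy of every vertex except $0$. Join the left copy of $u$ to the right copy of $v$ when $u\to v$ is an arc or $u=v$. A perfect matching corresponds to a path from $0$ to $m$ together with disjoint cycles and fixed points, so one exists exactly when $0$ reaches $m$. This graph has degeneracy at most $m+2$. Each convolution channel on it is simulated by two channels on the directed graph, so the bound for Reach applies.

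For Max and Drop, keep only the arcs leaving middle vertices, and make them undirected. Give chain vertex $j$ the label $j+1$, and $(h,t)$ the label $h+1$. The correct output at $w$ determines $\zeta_w$. For uniform $\zeta$, Fano's inequality gives $I(\zeta;\mathcal T)=\Omega(m^2)$. The aggregates on this graph are among those on the directed graph, so Lemma 5.3 again gives $r=\Omega(m)$. ∎

## 6 Conclusion

Global self-attention can imitate edge dropping at every vertex once a GCN has enough channels to read its graph, which takes about as many as the degeneracy. This is inexpensive on sparse graphs, even those with large hubs. In the regimes of Table 1, a substantially smaller network cannot drop edges by label, take a neighborhood maximum, or decide reachability or matching in the worst case, whatever its depth and global mechanism. With nonlinear aggregation, global attention gives a quadratic saving for edge dropping and no more.

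It remains open whether the near-linear bound holds for randomized convolutional networks on dense unweighted graphs. By Theorem 4.3(a), any proof for Drop must use the linearity of the convolution.
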